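# Exact Distributed Optimization over Unbalanced Directed Expanders with Subpolynomial Overhead and No Out-Degree Knowledge

Claude

*Autonomous unpublished manuscript*

**Abstract.** Exact optimization methods with row-stochastic weights, such as the distributed Barzilai–Borwein method ADBB, correct the imbalance of a directed network by making each of its $m$ agents broadcast an $m$-dimensional vector. This paper shows that well-connected networks need nothing of that size. The network is fixed, synchronous and strongly connected. Agents have distinct identifiers below a known bound polynomial in $m$, broadcast $O(\log m)$ bits per round, and do not know who hears them.

A randomized protocol builds an inward and an outward spanning tree, with high probability, in $\phi^{-5}m^{o(1)}$ rounds, where $\phi$ is the vertex expansion. It also needs at most $\vartheta(1-\sigma)^{-4}m^{o(1)}$ rounds, where $\vartheta$ is the imbalance and $\sigma$ the mixing rate of any row-stochastic weight matrix on the network. The protocol knows none of these parameters and never outputs incorrect trees. Afterwards, agents exchanging real vectors can reproduce any deterministic centralized gradient method exactly, with no auxiliary vector.

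A lower bound of $\Omega(\vartheta/((1-\sigma)\log m))$ rounds holds in the range $\vartheta/(1-\sigma)=O(m)$. Hence, when $1/(1-\sigma)=m^{o(1)}$ and $\vartheta\le m$, the worst-case overhead is $\vartheta$ up to a factor $m^{o(1)}$.

**Keywords:** multi-agent systems; distributed optimization; row-stochastic weights; directed expanders; communication complexity.

## 1. Introduction

Consider $m$ agents that cooperate to solve

$$\min_{\tilde x\in\mathbb R^n} f(\tilde x)=\frac1m\sum_{i=1}^m f_i(\tilde x), \tag{1}$$

where only agent $i$ knows $f_i$. Communication is by broadcast over one-way links, so an agent knows whom it hears but not who hears it. To solve (1) exactly, the network must give every $f_i$ the same weight, although no sender knows how many copies of its message are in circulation. This paper studies how much communication that requires.

### 1.1. Literature Review

When out-degrees are known, push-sum removes the imbalance with one extra scalar [2, 3]. When they are unknown, the standard remedy is due to Mai and Abed [4]. Each agent propagates a row of the powers of a row-stochastic matrix and reads off its own entry of the Perron vector.

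This device underlies the linearly convergent methods in [5, 6]. Hu, Chen, Zheng, Zhang and Li [1] combine it with the local Barzilai–Borwein (BB) step-sizes and multi-consensus inner loops of [7] to obtain ADBB. It also appears in the near-optimal stochastic method of [8], and the recent method for time-varying networks in [9] propagates a vector of the same length. In all these row-stochastic methods, every agent broadcasts $m$ extra numbers per round.

Kuhn and Oshman [10] showed that a cost linear in $m$ can be unavoidable. With $B$-bit messages, estimating the size of a directed network to relative error $\epsilon$ takes $\Omega(\min\{m,\epsilon^{-2}\}/B)$ rounds, even at diameter two. Sampling methods [11] have a cost proportional to $\epsilon^{-2}$, so they do not give high accuracy cheaply. Inward and outward trees are classical tools in unidirectional networks [12], and the difficulty of finding a rooted tree by broadcast is studied in [13].

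On undirected networks, Ghaffari, Kuhn and Su [14] and Ghaffari and Li [15] route messages and simulate parallel algorithms in the mixing time multiplied by $m^{o(1)}$; see also [16]. These constructions use links in both directions. In the present setting, returning an acknowledgment across even one link is already a global routing problem.

### 1.2. Motivations

The aim of [1] is a fully distributed method with large step-sizes and low communication cost. Three obstacles remain in that work.

- Every inner consensus round carries an $m$-dimensional vector.
- The required number $H$ of inner rounds depends on a mixing rate that the agents do not know [1, Remark 7].
- The convergence theorem assumes $\pi^\top\alpha_k<2/(mL_f)$, which the BB rule does not enforce.

A certified procedure for exact averaging avoids all three, because the agents can then run a centralized method. The question is whether such a procedure can be set up with much less than $m$ communication per agent, and which property of the network determines the cost.

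### 1.3. Contributions

The following results hold for fixed, synchronous, strongly connected networks whose identifiers lie below a known bound polynomial in $m$.

(1) A protocol named DART (Double And Rebuild, then Trees) sets up exact averaging in $\phi^{-5}m^{o(1)}$ rounds of $O(\log m)$-bit broadcasts, with high probability. We know of no earlier subpolynomial bound for directed expanders in this model. If in-degrees are bounded, every agent also learns its out-degree.

(2) The same protocol needs at most $\vartheta(1-\sigma)^{-4}m^{o(1)}$ rounds for every weight matrix on the network. It does not use weights, so it competes with the best choice of them.

(3) After the set-up, a product of $H$ row-stochastic matrices equals the exact averaging matrix. The agents know $H$, and for bounded in-degrees $H$ is at most twice the diameter. The centralized BB and Nesterov methods then run unchanged.

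(4) An adaptation of the argument of [10] shows that the linear dependence on $\vartheta$ is optimal for $\vartheta\le m$. The exponents of $\phi$ and $1-\sigma$ are not claimed to be optimal.

The main new idea is a bootstrap. A set of agents that can already communicate in both directions supplies the acknowledgments needed to double its own size. The enlarged set then builds fresh routes whose cost does not depend on the old ones.

Several ingredients are borrowed:

- Luby's analysis of random selection [17];
- path counting in layered graphs [18, 19];
- the cut-matching game [20, 21];
- routing through a random intermediate point [22];
- the routing hierarchy of [14, 16].

They are arranged here so that no message ever travels against a link.

### 1.4. Organization

Section 2 fixes the model and Section 3 describes DART. Section 4 proves the upper bounds, and Section 5 proves the lower bound. Section 6 concludes.

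### 1.5. Basic Notations

| Symbol | Definition |
|---|---|
| $N$, $\lambda$ | a known upper bound $N\ge4$ on the identifiers, and $\lambda=\lceil\log_2N\rceil$ |
| word | a string of $\Theta(\log N)$ bits |
| $\Psi$ | a quantity $2^{O(\sqrt{\lambda\log\lambda})}$, which is $m^{o(1)}$ when $N=m^{O(1)}$ |
| $D$ | the directed diameter |
| $1_m$ | the vector of $m$ ones |
| $\pi$ | the left Perron vector of a weight matrix $A$, with $\pi^\top1_m=1$ |
| $\vartheta$ | the imbalance $\max_i\pi_i/\min_i\pi_i$ |
| $\sigma$ | the operator norm of $A-1_m\pi^\top$ for the norm $\lVert u\rVert_\pi^2=\sum_i\pi_iu_i^2$ |

An event holds *with high probability* (w.h.p.) if its failure probability can be made at most $N^{-\gamma}$, for any fixed $\gamma$, by adjusting the hidden constants.

## 2. Preliminaries

### 2.1. Communication Network Model

The network is a digraph $\mathcal G=(\mathcal V,\mathcal E)$ on $m\ge2$ agents, where $(j,i)\in\mathcal E$ means that $i$ hears $j$. All self-loops are present. A *weight matrix* is a nonnegative row-stochastic matrix $A=[a_{ij}]$ with $a_{ij}>0$ exactly when $(j,i)\in\mathcal E$.

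**Assumption 1.** The network is fixed and strongly connected. The agents have distinct identifiers in $\{1,\dots,N\}$, know $N$, and start simultaneously. In each round every agent broadcasts one word and receives the word and identifier of each in-neighbor. Local computation and private randomness are free.

**Remark 1.** The agents know neither their out-neighbors nor $m$, $D$ or any expansion or spectral parameter. Anonymous agents that know a bound $N\ge m$ can draw identifiers from $\{1,\dots,N^3\}$, at the price of an error probability of at most $1/N$.

The network has *vertex expansion* $\phi\in(0,1]$ if every set $U$ with $|U|\le m/2$ has at least $\phi|U|$ in-neighbors outside $U$ and at least $\phi|U|$ out-neighbors outside $U$.

The analysis uses expansion and mixing only through the following property.

**Definition 1.** Let $c\ge1$, and let $h\ge1$ be an integer. The network is *$(c,h)$-linked* if, for all $P,Q\subseteq\mathcal V$ with $|P|=|Q|$, the directed walks $(v_0,\dots,v_h)$ from $P$ to $Q$ can be given nonnegative weights such that:

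- total weight $1$ starts at each agent of $P$ and ends at each agent of $Q$;
- for every $i$ and $t$, the walks with $v_t=i$ have total weight at most $c$.

Because of the self-loops, the property persists when $c$ or $h$ increases. It implies $D\le h$, and $c$ can always be replaced by $\min\{c,m\}$. Every strongly connected network is $(m,m)$-linked.

### 2.2. Problem Reformulation

**Assumption 2.** Each $f_i$ is $\mu$-strongly convex and has an $L_f$-Lipschitz gradient. Write $\kappa=L_f/\mu$, and let $\tilde x^*$ be the solution of (1).

A *tree pair* consists of two spanning trees of $\mathcal G$ with a common root, one directed toward the root and one away from it. Their heights are $H_1$ and $H_2$, and $H=H_1+H_2$. Each agent knows both heights and its own parents and depths. It also knows its children in the inward tree and the sizes of their subtrees.

**Lemma 1.** A tree pair determines row-stochastic matrices $W_1,\dots,W_H$, supported on $\mathcal G$ and with row $i$ known to agent $i$, such that

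$$W_H\cdots W_1=\tfrac1m1_m1_m^\top. \tag{2}$$

To apply this product, each agent broadcasts at most twice.

*Proof.* Let $m_i$ be the size of the inward subtree of $i$. In round $t\le H_1$, each agent of inward depth $H_1-t$ replaces its value $z^i$ by $(z^i+\sum_jm_jz^j)/m_i$, where $j$ ranges over its children. The other agents keep their values. By induction, an updated agent holds the average over its subtree, so the root ends with the global average. In round $H_1+t$, each agent of outward depth $t$ copies the value of its outward parent. ∎

The task is therefore to build a tree pair. The outward tree is obtained by flooding. The difficulty is the inward tree, in which each agent must be told which listener is responsible for it.

## 3. DART Development

### 3.1. Teams

Let $S\subseteq\mathcal V$ have $K$ *members*, numbered $0,\dots,K-1$. To *execute* a permutation $M$ means that every member $x$ delivers one word to member $M(x)$.

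**Definition 2.** The set $S$ is a *team of cost $\Gamma$* if:

- every agent knows whether it is a member;
- every member knows $K$ and its own number;
- the agents hold tables with which each shift $x\mapsto x\pm2^e \pmod K$, $0\le e<\lambda$, is executed in $\Gamma$ rounds.

Non-members may serve as relays. A single agent is a team.

We use a classical fact about parallel computation [23, 24]. A hypercube with $2^p$ nodes can deterministically sort one record per node in $O(p^2)$ steps. Within the same bound, it can simulate one step of a concurrent-read, concurrent-write parallel random access machine (PRAM) with $2^p$ processors and memory cells.

If $2^p\le K<2^{p+1}$, the shifts contain a hypercube on the first $2^p$ members and connect every other member to it. Each hypercube node can simulate $O(w)$ nodes of a larger hypercube. Hence, for $w\le N^{O(1)}$,

$$\text{a PRAM step with } wK \text{ processors and cells takes a team } w\lambda^{O(1)}\Gamma \text{ rounds.} \tag{3}$$

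Whenever a team is said to compute, sort or check something, it uses (3).

### 3.2. Selecting Disjoint Routes by Forward Counting

A *layered graph* has disjoint layers $L_0,\dots,L_\ell$, with $|L_\ell|\le N$, and arcs only from one layer to the next. A *route* is a path from $L_0$ to $L_\ell$. Two routes *meet* if they share a vertex.

Let $\nu(x)$ be the number of paths from $L_0$ to $x$, and let $Z=\sum_{u\in L_\ell}\nu(u)$ be the number of routes. If $Z>0$, a *trial* consists of three steps.

- **(T1)** Compute $\nu$ layer by layer. Each $x\notin L_0$ with $\nu(x)>0$ independently points to a predecessor $y$, chosen with probability $\nu(y)/\nu(x)$. Following the pointers from $u\in L_\ell$ with $\nu(u)>0$ defines a route $p_u$.
- **(T2)** Draw $e$ uniformly from $\{0,\dots,\lambda+3\}$ and set $\eta=2^e/(4Z)$. Activate each $u\in L_\ell$ independently with probability $\min\{1,\eta\nu(u)\}$.
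- **(T3)** Accept $p_u$ if $u$ is active and no other active vertex has a route with the same first vertex. Delete all vertices of the accepted routes.

The pointer probabilities telescope, so $p_u$ is uniform among the routes ending at $u$. Two pointer routes meet exactly when they have the same first vertex. The accepted routes are therefore disjoint.

### 3.3. DART for Distributed Optimization

**Algorithm 1 (DART).** For each pair $(q,h)$ of powers of two with $qh^3\le32N^5$, in nondecreasing order of $qh^3$, make the following *attempt*.

1. **Leader.** Flood the smallest identifier for $h$ rounds. Each agent *follows* the smallest identifier it has heard and announces it. An agent that follows itself forms a team of size one.
2. **Growth.** Ignore in-neighbors that follow another identifier. Repeat $\lambda$ times: double the team (Lemma 8), then rebuild its tables (Lemma 10).
3. **Certificate.** Every agent announces whether it is a member. The team checks that every in-neighbor of every member follows the same identifier and is a member.
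4. **Trees.** The team builds a tree pair, as described in the proof of Theorem 1, and tells its members that the attempt is *completed*.

A team abandons the attempt if the certificate fails, or if a matching required in rebuilding or in Step 4 is incomplete. The agents may stop at the first completed attempt. They may also continue and keep the tree pair with the smallest $H$.

Every loop in an attempt is padded to a length that depends only on $N$, $q$ and $h$. Each communication step of a team reserves a time slot for all $2\lambda$ shifts. A non-member therefore needs only its tables and the round number to play its part.

## 4. Convergence Analysis

### 4.1. Auxiliary Relations

**Lemma 2.** For every weight matrix, $\mathcal G$ is $(3\vartheta,2T)$-linked, where $T=\lceil\ln(2m\vartheta)/(1-\sigma)\rceil$.

*Proof.* The definition of $\sigma$ gives $|[A^t]_{ij}-\pi_j|\le\sigma^t\sqrt{\pi_j/\pi_i}$ for $t\ge1$. Since $\min_i\pi_i\ge1/(m\vartheta)$,

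$$\tfrac12\pi_j\le[A^t]_{ij}\le\tfrac32\pi_j\qquad(t\ge T). \tag{4}$$

Give a walk $(v_0,\dots,v_{2T})$ from $s\in P$ to $v\in Q$ the weight

$$\frac{\prod_{t=1}^{2T}a_{v_tv_{t-1}}}{|P|\,[A^{2T}]_{vs}}.$$

Each pair $(s,v)$ receives total weight $1/|P|$, as required. The weight at agent $i$ at time $t$ is

$$\frac1{|P|}\sum_{s\in P}\sum_{v\in Q}\frac{[A^{2T-t}]_{vi}[A^t]_{is}}{[A^{2T}]_{vs}}. \tag{5}$$

If $t\ge T$, then (4) bounds (5) by $3\sum_v[A^{2T-t}]_{vi}$. This is at most $3\vartheta$, because $\sum_v\pi_v[A^{2T-t}]_{vi}=\pi_i$.

If $t\le T$, then $[A^{2T-t}]_{vi}/[A^{2T}]_{vs}\le3\vartheta$ by (4). So (5) is at most $3\vartheta\sum_s[A^t]_{is}\le3\vartheta$. ∎

**Lemma 3.** A network with vertex expansion $\phi$ is $(c,h)$-linked with $c,h=O(\phi^{-1}\log m)$.

*Proof.* The argument is the usual growing of neighborhoods. Let $U^+\supseteq U$ be the set of out-neighbors of $U$. We first show that

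$$|U^+|\ge(1+\phi/2)\min\{|U|,m/2\}. \tag{6}$$

This is immediate if $|U|\le m/2$. Otherwise all in-neighbors of $\mathcal V\setminus U^+$ lie outside $U$, so $(1+\phi)|\mathcal V\setminus U^+|\le m/2$. Since $\phi\le1$, (6) follows. The same bound holds for in-neighbors.

We link $P$ to $Q$ in stages, by walks of weight one. Suppose that a stage starts with $j$ unmatched agents on each side. It adds walks one at a time while more than $j/2$ remain unmatched. Call $(i,t)$ *full* if at least $8/\phi$ walks of this stage are at $i$ at time $t$. At most $\phi j/8$ agents are full at any one time.

Let $U_t$ be the set reachable at time $t$ from the unmatched part of $P$ without using a full position. By (6) and induction, $|U_t|\ge j/2$ and

$$|U_{t+1}|\ge(1+\phi/4)\min\{|U_t|,m/2\}.$$

Thus $|U_{t_0}|>m/2$ for a fixed $t_0=O(\phi^{-1}\log m)$. Apply the same argument backward from the unmatched part of $Q$, starting at time $h=2t_0$. The two sets intersect at time $t_0$, which gives a new walk avoiding all full positions.

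There are $O(\log m)$ stages, and each adds at most $\lceil8/\phi\rceil$ to the weight at any position. ∎

**Lemma 4.** Give the routes of a family $\mathcal R$ nonnegative weights with sum $W$. Define the *load* of a vertex as the total weight through it. Suppose that the loads along each route of $\mathcal R$ sum to at most $\Lambda$. Then every maximal disjoint subfamily of $\mathcal R$ has at least $W/\Lambda$ routes.

*Proof.* Every route of $\mathcal R$ meets a chosen route. So $W$ is at most the sum of the loads on the chosen routes. ∎

### 4.2. Contraction Relationships

Let $\deg(p)$ be the number of routes that meet $p$, including $p$ itself, and put $\Phi=\sum_p\deg(p)$. The next proof follows Luby [17], with an additional argument because pointer routes are not independent.

**Lemma 5.** If $\Phi'$ is the value of $\Phi$ after one trial, then

$$\mathbb E\,\Phi'\le\Big(1-\frac1{512(\lambda+4)}\Big)\Phi. \tag{7}$$

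Consequently, if there are initially $Z\ge1$ routes, then after $O(\lambda(\lambda+\log Z))$ trials the accepted routes form a maximal disjoint family w.h.p.

*Proof.* Let $\mathcal L(p)$ be the set of routes $p'$ that meet $p$ and satisfy $\deg(p')\le\deg(p)$. Then $\sum_p|\mathcal L(p)|\ge\Phi/2$. Hence the routes with $|\mathcal L(p)|\ge\deg(p)/4$ contribute at least $\Phi/4$ to $\Phi$.

Routes with the same last vertex meet, so $\Phi\ge\sum_u\nu(u)^2\ge Z^2/N$. Hence the routes with $\deg(p)<Z/(8N)$ contribute at most $\Phi/8$.

Call $p$ *good* if $|\mathcal L(p)|\ge\deg(p)/4$ and $\deg(p)\ge Z/(8N)$. Good routes contribute at least $\Phi/8$. Destroying $p$ removes the term $\deg(p)$, and no term increases. It therefore suffices to show that each good route is destroyed with probability at least $1/(64(\lambda+4))$.

Fix a good route $p$. Some value of $e$ in (T2) gives $1/4\le\eta\deg(p)\le1/2$. Condition on that value.

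Let $p'\in\mathcal L(p)$ end at $u$, and call $p'$ *marked* if $u$ is active and $p_u=p'$. Since $\eta\nu(u)\le\eta\deg(p')\le1/2$, the route $p'$ is marked with probability exactly $\eta$.

For $u'\ne u$, the event that $p_{u'}$ meets $p'$ depends only on pointers at vertices outside $p'$. It is therefore independent of the marking of $p'$. Given that $p'$ is marked, another active route meets it with probability at most

$$\sum_{u'\ne u,\ \nu(u')>0}\eta\nu(u')\,\frac{\#\{\text{routes ending at }u'\text{ that meet }p'\}}{\nu(u')}\le\eta\deg(p')\le\frac12 .$$

So $p'$ is accepted with probability at least $\eta/2$.

Two distinct routes of $\mathcal L(p)$ can both be accepted only if they are disjoint. Their markings are then independent, so this has probability at most $\eta^2$. Put $\zeta=\eta|\mathcal L(p)|\in[1/16,1/2]$. By inclusion–exclusion, some route of $\mathcal L(p)$ is accepted with probability at least

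$$\zeta/2-\zeta^2/2\ge\zeta/4\ge1/64.$$

That event destroys $p$, which proves (7). The last claim follows from Markov's inequality, since $\Phi$ is an integer and initially $\Phi\le Z^2$. ∎

Now let $\mathcal B$ be a partition of $\{0,\dots,K-1\}$ into *blocks*, where $K\le N$. Let $M_1,\dots,M_R$ be permutations that preserve every block. At step $t$, the associated *lazy walk* stays at $x$ or moves to $M_t(x)$, each with probability $1/2$.

Let $F_t(x,z)$ be the probability that the walk started at $z$ is at $x$ after $t$ steps. The matrices $F_t$ are doubly stochastic. The sequence $M_1,\dots,M_R$ is a *mixer* for $\mathcal B$ if

$$F_R(x,z)\ge\frac1{2|I|}\qquad\text{for all } I\in\mathcal B \text{ and } x,z\in I. \tag{8}$$

The next lemma is the cut-matching argument of Khandekar, Rao and Vazirani [20], written for permutations; compare [21].

**Lemma 6.** At step $t$, draw a vector $\xi$ of independent uniform signs and sort each block by the entries of $y=F_{t-1}\xi$. Let $M_t$ be any permutation that, in each block, maps the lower half onto the upper half, maps the upper half onto the lower half, and fixes the middle element if there is one. Then $R=O(\lambda^2)$ steps produce a mixer w.h.p.

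*Proof.* Fix a block $I$. For $x\in I$ let $\rho_x=(F_{t-1}(x,z)-1/|I|)_{z\in I}$, and put $\Theta=\sum_{x\in I}\|\rho_x\|^2$. By the parallelogram identity, step $t$ decreases $\Theta$ by

$$\tfrac14\sum_{x\in I}\|\rho_x-\rho_{M_t(x)}\|^2. \tag{9}$$

The values $y_x$ and $y_{M_t(x)}$ lie on opposite sides of a median $y_{\rm med}$. With $\bar y$ the mean over $I$,

$$\sum_x(y_x-y_{M_t(x)})^2\ge\sum_x(y_x-y_{\rm med})^2\ge\sum_x(y_x-\bar y)^2=\sum_x\langle\rho_x,\xi\rangle^2=:Y.$$

We have $\mathbb EY=\Theta$ and $Y\le N\Theta$. By Hoeffding's inequality, with probability at least $1-1/(2N)$, all pairs in $I$ satisfy

$$(y_x-y_{x'})^2\le8\lambda\|\rho_x-\rho_{x'}\|^2.$$

On that event, (9) is at least $Y/(32\lambda)$. The expected decrease is therefore at least $\Theta/(64\lambda)$.

Initially $\Theta\le N$. After $O(\lambda^2)$ steps, $\Theta\le1/(4N^2)$ holds in every block w.h.p., which implies (8). ∎

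### 4.3. Doubling and Rebuilding

Fix an attempt $(q,h)$, and call it *adequate* if $q\ge h$ and $\mathcal G$ is $(q/h,h)$-linked. In an adequate attempt $D\le h$, so there is one leader and no link is ignored.

Adequacy and randomness are used below only to show that matchings are large enough. Every route that is found is an actual walk in the network, whether or not the attempt is adequate.

**Lemma 7 (Pairing).** Let $S$ be a team of cost $\Gamma$. Let $P\subseteq S$ and $X\subseteq\mathcal V$, where each agent knows whether it lies in these sets. In $h^2\lambda^{O(1)}(\Gamma+qh)$ rounds the agents find a matching between $P$ and $X$ with the following properties.

(a) Matched agents know that they are matched. For each pair $(s,v)\in P\times X$ of the matching, the team stores a walk of length $h$ from $s$ to $v$.

(b) All pairs can simultaneously send one word from $s$ to $v$ in $O(qh\lambda)$ rounds, without using the team's tables.

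(c) All pairs can simultaneously send one word from $v$ to $s$ in $\lambda^{O(1)}(\Gamma+qh)$ rounds.

If the attempt is adequate, the matching has size $\min\{|P|,|X|\}$ w.h.p.

*Proof.* The procedure has $O(\lambda)$ phases. Let $P'$ and $X'$ be the unmatched parts at the start of a phase. Form a fresh layered graph with layers $0,\dots,2h$:

- layer $0$ has one copy of each agent of $P'$;
- layer $h$ has one copy of each agent of $X'$;
- layer $2h$ has one copy of each member of $S$;
- every other layer has $q$ copies of each agent.

Join a copy of $j$ to a copy of $i$ in the next layer whenever $(j,i)$ is a link that is not ignored. Each agent simulates its own copies. The phase runs $O(h\lambda^2)$ trials. Each accepted route matches its agents in layers $0$ and $h$.

*Cost of a trial.* There are at most $(Nq)^{2h+1}$ routes, so a path count fits in $O(h)$ words. So does the description of a path, which lists identifiers, copy indices and any member numbers.

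For (T1), proceed layer by layer. Each copy computes its count from those of its predecessors, chooses its pointer, and appends itself to the chosen predecessor's path. It then broadcasts its count and its path. This takes $O(qh^2)$ rounds in total.

The last layer belongs to the team. The team computes $Z$, performs (T2), and finds the accepted routes by sorting their first vertices. It then delivers the description of each accepted route to the route's first agent, which is a member. This takes $h\lambda^{O(1)}\Gamma$ rounds.

Finally, the descriptions are sent forward along the accepted routes. These routes are disjoint, so $O(qh^2)$ rounds suffice. Each copy on an accepted route records its predecessor and deletes itself for the rest of the phase.

Multiplying by the $O(h\lambda^3)$ trials gives the stated running time and (a).

*Later use.* The recorded predecessors move one word along the first half of every route of one phase in $qh$ rounds. This proves (b). In the same way, the second half carries the word of $v$ to a member, and each member ends at most one route per phase. The team forwards that word to $s$. This proves (c).

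*Size of the matching.* Suppose that the attempt is adequate, and put $j=\min\{|P'|,|X'|\}$. Choose $P''\subseteq P'$ and $X''\subseteq X'$ of size $j$. Concatenate a linkage from $P''$ to $X''$ with one from $X''$ to $P''\subseteq S$, and spread the weight evenly over the copies.

This gives routes of total weight $j$. The load is at most $1$ in layers $0$, $h$ and $2h$, and at most $1/h$ elsewhere. The loads along any route thus sum to at most $5$. By Lemmas 4 and 5, the phase matches at least $j/5$ pairs w.h.p. Hence $O(\lambda)$ phases suffice. ∎

**Lemma 8 (Doubling).** In $h^2\lambda^{O(1)}(\Gamma+qh)$ rounds, a team of size $K$ and cost $\Gamma$ is extended to a team of cost $\lambda^{O(1)}(\Gamma+qh)$. If the attempt is adequate, the new size is $\min\{2K,m\}$ w.h.p.

*Proof.* Apply Lemma 7 with $P=S$ and $X=\mathcal V\setminus S$. The team numbers the matched outsiders $K,K+1,\dots$ and sends them their numbers and the new size.

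To execute a shift on the enlarged set, the new members first pass their words to their partners by (c). The old team permutes the at most $2K$ words by (3). The partners then deliver the results by (b). ∎

Doubling alone is not enough, because $\log_2m$ repetitions would multiply the cost by $\lambda^{O(\log m)}$. The next two lemmas reset the cost after each repetition.

**Lemma 9.** Suppose that a team of cost $\Gamma$ stores a mixer $M_1,\dots,M_R$ for $\mathcal B$, with $R=O(\lambda^2)$, and that each $M_t$ can be executed in $C$ rounds. In every block let two partitions $(P_a)_{a\le g}$ and $(Q_a)_{a\le g}$ be given, with $|P_a|=|Q_a|$ and $g\le N^{O(1)}$. Empty parts are allowed.

In $g\lambda^{O(1)}\Gamma$ rounds the team finds, w.h.p., a permutation that maps each $P_a$ onto $Q_a$. This permutation can be executed in $O(\lambda^5C)$ rounds, using only local tables and executions of the $M_t$.

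*Proof.* Put $M_{R+t}=M_t$. Form a layered graph with $2R+1$ copies of $\{0,\dots,K-1\}$ and with arcs from $(x,t-1)$ to $(x,t)$ and to $(M_t(x),t)$. Routes stay inside blocks. Call a route *admissible* if, for some $a$, it joins an unmatched element of $P_a$ to an unmatched element of $Q_a$.

A phase starts with all vertices present and treats $a=1,\dots,g$ in turn, in all blocks at once. For each $a$ it applies Lemma 5 to the vertices not yet deleted, with the end layers restricted to the unmatched elements of the parts $P_a$ and $Q_a$. W.h.p. the result is a maximal disjoint family of admissible routes. The graph has in-degree at most two and $O(\lambda^2)$ layers. By (3), the team computes a phase in $g\lambda^{O(1)}\Gamma$ rounds.

Suppose that $j$ sources are unmatched. Pair them arbitrarily with unmatched targets in the corresponding parts. For a pair $(x,x')$ in block $I$, send weight $1/|I|$ through each $z\in I$ in layer $R$. On each half, distribute this weight according to the lazy walk conditioned on its endpoints.

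By (8), and because sources and targets are each used once, every half-route receives at most twice its probability under the lazy walk from its first vertex. The walk is doubly stochastic, so all loads are at most $2$. By Lemma 4, the phase matches at least $j/(4R+2)$ sources. Thus $O(R\lambda)$ phases match all of them.

The routes of one phase are disjoint. To move words along them, execute $M_1,\dots,M_{2R}$ in order. At each step a member holds at most one word, and its table says whether to keep it or send it. The total time is $O(R^2\lambda C)=O(\lambda^5C)$. ∎

Set

$$b=2^{\lceil\sqrt{\lambda\log_2\lambda}\,\rceil},\qquad d=\lceil\lambda/\log_2b\rceil .$$

Then $b^d\ge N$, and both $b$ and $\lambda^{O(d)}$ are of the form $\Psi$.

**Lemma 10 (Rebuilding).** There is a number $\Gamma^*=qh\lambda^{O(d)}$, independent of $\Gamma$, with the following property. In $h^2b\lambda^{O(1)}(\Gamma+qh)$ rounds, a team of cost $\Gamma$ either obtains new tables of cost $\Gamma^*$ or detects a failure. If the attempt is adequate, it succeeds w.h.p.

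*Proof.* For $0\le j\le d$, let $\mathcal B_j$ group the members by the value of $\lfloor x/b^{d-j}\rfloor$. The partition $\mathcal B_0$ has one block and $\mathcal B_d$ consists of singletons. Each block of $\mathcal B_j$ contains at most $b$ blocks of $\mathcal B_{j+1}$.

*The first mixer.* Run Lemma 6 for $\mathcal B_0$. The entries of $y$ are dyadic rationals with $O(\lambda^2)$ bits, so the team computes and sorts them exactly. Obtain each $M_t$ from two applications of Lemma 7, one in each direction between the halves. By Lemma 7(b), $M_t$ is executed in $C_0=O(qh\lambda)$ rounds without the old tables.

*The other mixers.* Given the mixer for $\mathcal B_j$, run Lemma 6 for $\mathcal B_{j+1}$. Obtain each required permutation from Lemma 9 with $g=3b$. The parts are the lower halves, upper halves and middle elements of the sub-blocks. These permutations are executed in $C_{j+1}=O(\lambda^5C_j)$ rounds.

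*The shifts.* Fix a shift, and give each member one word with the prescribed destination. Suppose that each member holds one word and that every word is in the $\mathcal B_j$-block of its destination. This is true for $j=0$.

In each block, let $Q_a$ be the $a$-th sub-block, and let $P_a$ be the set of members whose words are destined for $Q_a$. Then $|P_a|=|Q_a|$. Lemma 9 gives a permutation, executed in $C_{j+1}$ rounds, after which the same property holds for $j+1$.

After $d$ steps every word has arrived. The shift is thus executed in $\sum_{j=1}^dC_j\le qh\lambda^{O(d)}$ rounds, and its execution does not use the old tables.

The construction calls Lemma 7 $O(\lambda^2)$ times and Lemma 9 $\lambda^{O(1)}$ times, which gives the stated running time. The team checks that each matching is complete. If all are complete, the new tables are correct even when (8) fails, since (8) was used only to bound the size of the matchings. ∎

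### 4.4. Main Results

**Theorem 1.** Suppose that Assumption 1 holds.

(i) For every outcome of the random choices, the agents agree on which attempts are completed. Each completed attempt gives them a tree pair and the value of $m$. If all in-degrees are at most $2^{\sqrt\lambda}$, then $H\le2D$ and every agent learns its out-degree.

(ii) Suppose that $\mathcal G$ is $(c,h)$-linked and that Algorithm 1 is not stopped early. With probability at least $1-1/N$, an attempt with $H=O(h\log m)$ is completed within $ch^4\Psi$ rounds.

(iii) In particular, the conclusion of (ii) holds with

$$\phi^{-5}\Psi\ \text{ rounds}\quad\text{and}\quad H=O(\phi^{-1}\log^2m)$$

if $\mathcal G$ has vertex expansion $\phi$. For every weight matrix on $\mathcal G$, it also holds with

$$\frac{\vartheta}{(1-\sigma)^4}\,\Psi\ \text{ rounds}\quad\text{and}\quad H=O\Big(\frac{\log m\,\log(m\vartheta)}{1-\sigma}\Big).$$

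*Proof.* *Correctness.* Teams with different leaders use disjoint sets of agents in Step 2. A team that has not abandoned the attempt has correct tables, and each agent knows whether it is a member. If the certificate holds, the team is nonempty and closed under taking in-neighbors. Strong connectivity then gives $S=\mathcal V$. So only a team containing all agents can announce completion, and it informs all of them.

*Step 4.* Take the leader, which is member $0$, as the root. All agents follow it, so its identifier is the smallest in the network. Each other agent chooses as its outward parent an in-neighbor from which it first heard this identifier. This is a shortest-path tree, so $H_2\le\min\{D,h\}$.

For each $e<\lambda$, apply Lemma 7 with $P$ the members numbered in $[2^e,2^{e+1})$ and $X$ those numbered below $2^e$. Check that all of $P$ is matched. Let $\mathcal G'$ consist of the links on the resulting walks, together with all links entering agents of in-degree at most $b$. It has at most $(h+b)m$ links.

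Each walk leads to a member whose number has fewer binary digits. Every agent therefore reaches the root in $\mathcal G'$ within $h\lceil\log_2m\rceil$ steps. The team runs a backward breadth-first search from the root in $\mathcal G'$, using $O((h+b)m)$ processors and $O(h\lambda)$ PRAM steps. This gives an inward tree with $H_1\le h\lceil\log_2m\rceil$.

The team tells each agent its parent, its depth and both heights. The agents announce their parents and add up the subtree sizes along the tree.

If all in-degrees are at most $2^{\sqrt\lambda}\le b$, then $\mathcal G'=\mathcal G$ and $H_1\le D$. In that case the team also finds all out-degrees by sorting the links. This proves (i).

*Length of an attempt.* Each doubling starts with cost at most $\Gamma^*$, and each rebuilding with cost at most $\lambda^{O(1)}\Gamma^*$. By Lemmas 8 and 10 and the description of Step 4, an attempt lasts

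$$h^2b\lambda^{O(1)}\Gamma^*=qh^3\Psi$$

rounds. It relies on $N^{O(1)}$ high-probability events. With suitable constants, an adequate attempt is therefore completed with probability at least $1-1/N$.

*Proof of (ii).* We may assume $c\le m$. We may also assume $ch^4\le N^5$: otherwise $h>m$, and the pair $(m,m)$ gives stronger conclusions.

Let $h'$ be the least power of two with $h'\ge h$, and let $q$ be the least power of two with $q\ge ch'$. The attempt $(q,h')$ is adequate, and $q(h')^3\le32ch^4$. Only $O(\lambda^2)$ attempts precede it, and each lasts at most $ch^4\Psi$ rounds. This proves (ii).

*Proof of (iii).* Apply Lemmas 3 and 2. In the second case use $c=\min\{3\vartheta,m\}$ and note that $c\log^4(2m\vartheta)=O(\vartheta\lambda^4)$. ∎

**Remark 2.** A completed attempt leaves the whole network as a team. For constant $\phi$ and $N=m^{O(1)}$, an unknown one-way network can thus route any permutation, or simulate a step of an $m$-processor PRAM with $O(m)$ cells, in $m^{o(1)}$ rounds. This is a counterpart of [14, 15] for networks without reverse links.

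Running a centralized method along a spanning tree is standard [25]. The next theorem records what this gives for problem (1).

**Theorem 2.** Suppose that Assumptions 1 and 2 hold and that the agents have a tree pair.

(i) Allow messages in $\mathbb R^n$ after the set-up, as in [1]. Starting from $\tilde x_0=0$, every agent can reproduce the iterates of any deterministic centralized method that queries $\nabla f$. Each query costs one local gradient, $H$ rounds, and at most two broadcast vectors per agent.

(ii) Keep one-word messages. Suppose that the agents know $\mu$ and $L_f$, and that each $f_i$ has its minimizer in the unit ball. For $0<\epsilon<1$, all agents obtain a common point within distance $\epsilon$ of $\tilde x^*$ in $O(Hn\kappa\log^2(Nn\kappa/\epsilon))$ further rounds.

*Proof.* (i) If all agents hold the same query point, applying (2) to their local gradients gives each of them $\nabla f$ at that point. They then compute the same next query point.

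(ii) Start from $\tilde x_0=0$, and note that $\|\tilde x^*\|\le\|\nabla f(0)\|/\mu\le\kappa$. Each agent rounds the entries of $\nabla f_i(\tilde x_k)/L_f$ to the nearest multiples of $\epsilon/(\kappa\sqrt n)$. The corresponding integers are added along the inward tree, and the total is sent down the outward tree. Every agent subtracts the average of the rounded vectors from $\tilde x_k$.

An exact gradient step of length $1/L_f$ contracts the distance to $\tilde x^*$ by $1-1/\kappa$. Hence

$$\|\tilde x_{k+1}-\tilde x^*\|\le(1-1/\kappa)\|\tilde x_k-\tilde x^*\|+\epsilon/(2\kappa),$$

and $\lceil\kappa\ln(2\kappa/\epsilon)\rceil$ iterations suffice. Throughout, $\|\nabla f_i(\tilde x_k)\|/L_f\le\|\tilde x_k\|+1\le2\kappa+2$. Every transmitted integer therefore has $O(\log(Nn\kappa/\epsilon))$ bits. ∎

**Remark 3.** In part (i), each agent can form $s_k=\tilde x_k-\tilde x_{k-1}$ and $v_k=\nabla f(\tilde x_k)-\nabla f(\tilde x_{k-1})$ from its own memory. It can then take the BB step

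$$\tilde x_{k+1}=\tilde x_k-\frac{s_k^\top s_k}{s_k^\top v_k}\nabla f(\tilde x_k).$$

The step-size lies in $[1/L_f,1/\mu]$ and does not depend on the network. For strongly convex quadratic $f$, this iteration converges R-linearly at every condition number [26, 27]. It uses the secant of $f$, whereas ADBB uses the secants of the individual $f_i$; no claim is made here about the ADBB iteration itself.

For general $f$ with known $\mu$ and $L_f$, Nesterov's method [28] reduces the distance to $\tilde x^*$ by a factor $\epsilon$ in $O(\sqrt\kappa\log(\kappa/\epsilon))$ queries. With constant expansion and $N=m^{O(1)}$, each agent then broadcasts $m^{o(1)}$ bits and $O(n\sqrt\kappa\log(\kappa/\epsilon))$ real numbers over the entire run.

## 5. A Lower Bound

The reduction below follows the method of Kuhn and Oshman [10]. It is modified so that $m$ is fixed and known, and so that $\vartheta$ and $\sigma$ can be controlled separately.

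We use the theorem of Chakrabarti and Regev [29]. Suppose that Alice holds $x\in\{0,1\}^J$ and Bob holds $y\in\{0,1\}^J$. Their Hamming distance $\Delta$ is promised to be at least $J/2+\sqrt J$ or at most $J/2-\sqrt J$. Deciding which case holds with probability $2/3$ requires $\Omega(J)$ bits of communication, even with shared randomness.

**Theorem 3.** Let $\theta$ and $\tau$ be positive integers, and let $m\ge5\theta\tau$ exceed an absolute constant. There is a family of instances of (1) on $m$ agents with identifiers in $\{1,\dots,2m\}$, diameter at most two, costs $f_i(\tilde x)=\frac12(\tilde x-r_i)^2$ with $r_i\in\{0,1\}$, and weight matrices satisfying

$$\vartheta\le2\theta,\qquad \frac1{1-\sigma}\le8\tau,$$

on which the following holds. A randomized protocol with $B$-bit broadcasts needs $\Omega(\theta\tau/B)$ rounds if each agent is to output $\tilde x^*$ within $1/(4\sqrt m)$ with probability $2/3$. This remains true if the agents know $m$ and their own weights.

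*Proof.* Put $g=\theta\tau$, $p=\lfloor m/(3g+2)\rfloor\ge1$ and $J=pg$. Then $3J+2p\le m\le10J$. Split $\{1,\dots,J\}$ into $p$ groups of size $g$.

*The network.* There are $m-3J$ *hubs*, all with $r_i=0$. Each group has one hub belonging to Alice and one belonging to Bob, and the remaining hubs are neutral.

For each index $e\le J$ there are four potential *leaves* $(e,r,a)$, where $r,a\in\{0,1\}$ and $r$ is the leaf's value $r_i$. Hubs and potential leaves have fixed identifiers at most $m+J\le2m$.

Every agent hears itself and all hubs. In addition:

- Alice's hub in the group of $e$ hears $(e,1,x_e)$ and $(e,0,x_e)$;
- Bob's hub in that group hears $(e,1,y_e)$ and $(e,0,1-y_e)$.

A leaf belongs to the network exactly when some hub hears it. Each index contributes three leaves. One of them has value $1$ if $x_e=y_e$, and two do otherwise. The network therefore has $m$ agents and diameter at most two, and

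$$\tilde x^*=(J+\Delta)/m. \tag{10}$$

*The weights.* Put $\beta=1/(2\tau)$.

- A leaf gives weight $1-\beta$ to itself and spreads $\beta$ evenly over the hubs.
- A hub of Alice or Bob spreads $1/2$ evenly over the hubs and gives $1/(4g)$ to each of its $2g$ leaves.
- A neutral hub spreads all its weight evenly over the hubs.

The hub columns of $A$ are identical, so all hubs have the same Perron entry $\pi_0$. A leaf $i$ heard by $d_i\in\{1,2\}$ hubs satisfies $\beta\pi_i=d_i\pi_0/(4g)$. Thus $\pi_i=d_i\pi_0/(2\theta)$, and $\vartheta\le2\theta$.

Let $\pi^\top u=0$, and let $\bar u$ and $V$ be the mean and variance of $u$ over the hubs. Write $\operatorname{Var}_i(u)$ for the variance of $u$ under row $i$ of $A$. By the law of total variance, $\operatorname{Var}_i(u)\ge V/2$ at a hub and $\operatorname{Var}_i(u)\ge\beta(1-\beta)(u_i-\bar u)^2$ at a leaf. Hence

$$\|u\|_\pi^2-\|Au\|_\pi^2=\sum_i\pi_i\operatorname{Var}_i(u)\ge\frac\beta2\sum_i\pi_i(u_i-\bar u)^2\ge\frac\beta2\|u\|_\pi^2 .$$

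So $\sigma^2\le1-\beta/2$, which gives $1-\sigma\ge1/(8\tau)$.

*The simulation.* Each player simulates his or her own hubs. Using shared randomness, both players simulate the neutral hubs and all $4J$ potential leaves. This is possible because those agents hear only themselves and the hubs, and their initial knowledge does not depend on $(x,y)$. An absent leaf is heard by no other agent, so simulating it has no effect.

One round requires exchanging the $2p$ messages of the players' hubs, which is $2pB$ bits. By (10), the two cases differ in $\tilde x^*$ by at least

$$2\sqrt J/m\ge2/\sqrt{10m}>2/(4\sqrt m).$$

The output of any hub therefore decides between them. The number of rounds is $\Omega(J/(pB))=\Omega(\theta\tau/B)$. ∎

**Corollary 1.** Let $2m\le N\le m^{O(1)}$, $2\le\theta\le m$ and $8\le\tau\le m^{o(1)}$. Consider the networks satisfying Assumption 1 that admit a weight matrix with $\vartheta\le\theta$ and $1/(1-\sigma)\le\tau$. Consider the problems of Theorem 2(ii) with fixed $n$ and $\kappa$ and with $m^{-O(1)}\le\epsilon\le1/(4\sqrt m)$. The optimal worst-case number of rounds, at success probability $2/3$, lies between

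$$\Omega(\theta/\log m)\qquad\text{and}\qquad\theta\,m^{o(1)}.$$

*Proof.* For the lower bound, apply Theorem 3 with parameters $\max\{1,\lfloor\theta/5\rfloor\}$ and $1$, placing the data $r_i$ in the first coordinate.

For the upper bound, stop DART at its first completed attempt. By Theorem 1(iii), this takes $\theta m^{o(1)}$ rounds with probability at least $1-1/N$. That attempt lasts at least $h$ rounds and has $H\le h(\lambda+1)$, so $H\le\theta m^{o(1)}$. Theorem 2(ii) finishes the proof. ∎

## 6. Conclusions and Future Work

On a fixed directed expander, agents with identifiers and private randomness can set up exact averaging by broadcasting $m^{o(1)}$ bits each. They need no out-degrees and no spectral information, and they can certify the result. The $m$-dimensional estimator of row-stochastic methods is therefore unnecessary on such networks. Among rapidly mixing networks with $\vartheta\le m$, the worst-case overhead is $\vartheta$ up to subpolynomial factors.

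The results are asymptotic. The factor $\Psi$ is large, and no numerical advantage at small $m$ is claimed. It remains open whether $\Psi$ can be made polylogarithmic, and whether the exponent of $1/(1-\sigma)$ can be lowered from $4$ to the value $1$ in Theorem 3. The protocol also relies on reusing routes, so time-varying networks require a different approach.

## References

[1] J. Hu, X. Chen, L. Zheng, L. Zhang, H. Li, The Barzilai–Borwein method for distributed optimization over unbalanced directed networks, Eng. Appl. Artif. Intell. (2021) 104151; corrected version, arXiv:2305.11469.

[2] D. Kempe, A. Dobra, J. Gehrke, Gossip-based computation of aggregate information, FOCS, 2003.

[3] A. Nedić, A. Olshevsky, Distributed optimization over time-varying directed graphs, IEEE Trans. Autom. Control 60 (2015).

[4] V. S. Mai, E. H. Abed, Distributed optimization over weighted directed graphs using row stochastic matrix, American Control Conference, 2016.

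[5] C. Xi, V. S. Mai, R. Xin, E. H. Abed, U. A. Khan, Linear convergence in optimization over directed graphs with row-stochastic matrices, IEEE Trans. Autom. Control 63 (2018).

[6] R. Xin, C. Xi, U. A. Khan, FROST—Fast row-stochastic optimization with uncoordinated step-sizes, EURASIP J. Adv. Signal Process. (2019).

[7] J. Gao, X. Liu, Y.-H. Dai, Y. Huang, P. Yang, Geometric convergence for distributed optimization with Barzilai–Borwein step sizes, arXiv:1907.07852.

[8] L. Liang, X. Chen, G. Luo, K. Yuan, Achieving linear speedup and near-optimal complexity for decentralized optimization over row-stochastic networks, ICML, 2025; arXiv:2506.04600.

[9] L. Liang, Y. Song, K. Yuan, Decentralized optimization over time-varying row-stochastic digraphs, arXiv:2512.24483.

[10] F. Kuhn, R. Oshman, The complexity of data aggregation in directed networks, DISC, 2011.

[11] D. Mosk-Aoyama, D. Shah, Fast distributed algorithms for computing separable functions, IEEE Trans. Inf. Theory 54 (2008).

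[12] Y. Afek, E. Gafni, Distributed algorithms for unidirectional networks, SIAM J. Comput. 23 (1994).

[13] A. Drucker, F. Kuhn, R. Oshman, The communication complexity of distributed task allocation, PODC, 2012.

[14] M. Ghaffari, F. Kuhn, H.-H. Su, Distributed MST and routing in almost mixing time, PODC, 2017.

[15] M. Ghaffari, J. Li, New distributed algorithms in almost mixing time via transformations from parallel algorithms, DISC, 2018; arXiv:1805.04764.

[16] Y.-J. Chang, T. Saranurak, Deterministic distributed expander decomposition and routing with applications in distributed derandomization, FOCS, 2020.

[17] M. Luby, A simple parallel algorithm for the maximal independent set problem, SIAM J. Comput. 15 (1986).

[18] E. Cohen, Approximate max-flow on small depth networks, SIAM J. Comput. 24 (1995).

[19] Z. Lotker, B. Patt-Shamir, S. Pettie, Improved distributed approximate matching, J. ACM 62 (2015).

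[20] R. Khandekar, S. Rao, U. Vazirani, Graph partitioning using single commodity flows, J. ACM 56 (2009).

[21] A. Louis, Cut-matching games on directed graphs, arXiv:1010.1047.

[22] L. G. Valiant, G. J. Brebner, Universal schemes for parallel communication, STOC, 1981.

[23] K. E. Batcher, Sorting networks and their applications, AFIPS Spring Joint Computer Conference, 1968.

[24] D. Nassimi, S. Sahni, Data broadcasting in SIMD computers, IEEE Trans. Comput. C-30 (1981).

[25] K. Scaman, F. Bach, S. Bubeck, Y. T. Lee, L. Massoulié, Optimal algorithms for smooth and strongly convex distributed optimization in networks, ICML, 2017.

[26] M. Raydan, On the Barzilai and Borwein choice of steplength for the gradient method, IMA J. Numer. Anal. 13 (1993).

[27] Y.-H. Dai, L.-Z. Liao, R-linear convergence of the Barzilai and Borwein gradient method, IMA J. Numer. Anal. 22 (2002).

[28] Y. Nesterov, Introductory Lectures on Convex Optimization, Kluwer, 2004.

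[29] A. Chakrabarti, O. Regev, An optimal lower bound on the communication complexity of Gap-Hamming-Distance, SIAM J. Comput. 41 (2012).
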